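# How far must a swap chain stray from the observed number of mutual dyads?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider directed graphs with given in-degrees, out-degrees and number of mutual dyads. The usual swaps do not connect these graphs, so samplers allow the number of mutual dyads to be temporarily incorrect. We ask how large the error must be. If every node has equal in-degree and out-degree, we show that an error of 2 always suffices, and that this is best possible. For such degrees we also show that moves of universally bounded size connect the graphs with no error at all. For unrestricted degrees on $N$ nodes, the error required in the worst case has order exactly $N$. The results concern irreducibility, and we do not bound mixing times.

**Keywords:** *MCMC, adjacency matrix, mutual dyads, reciprocity, irreducibility, Eulerian digraph*

## 1 Introduction

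A standard way to test an observed network is to compare it with random networks having the same in-degrees, out-degrees and number $M$ of mutual dyads. Following Tao (2016), we call the sampling problem URCM0. Its first difficulty is to find moves that connect all the valid graphs.

McDonald *et al.* (2007) allow $M$ to differ from its observed value $m_0$, and penalize the difference. Tao (2016) gave two examples in which short combinations of swaps fail to connect the valid graphs, and proposed moves of unlimited size instead. He also pointed out the dilemma in choosing a penalty. A weak penalty lets the chain wander far from $m_0$, while a strong one may trap it. This suggests a question: how far from $m_0$ does the chain actually need to go?

Tao's harder example gives a clue. Its marginals are *balanced*, meaning that each node has equal in-degree and out-degree, and its obstruction is a small arithmetical one. We show that balanced marginals, which include those of all regular digraphs, never have a large obstruction. Our results are as follows.

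- For balanced marginals and any feasible $m_0$, single swaps connect all valid graphs while keeping $|M-m_0|\le 2$. The constant is best possible (Theorem 1).
- For balanced marginals and any feasible $m_0$, moves that invert at most $K$ entries connect all valid graphs while keeping $M=m_0$. Here $K$ is an absolute constant (Theorem 2).
- For general marginals on $N$ nodes, $|M-m_0|\le 10N+5$ always suffices. An error of order $N$ is sometimes necessary, even if a move may invert $cN$ entries for a small constant $c>0$ (Theorem 3).

Section 2 defines the moves and Section 3 describes previous work. Section 4 treats balanced marginals, Section 5 treats general marginals, and Section 6 concludes. One lemma is proved in the Appendix.

## 2 Swap chains

All matrices are $N\times N$ binary matrices with zero diagonal. A dyad $ij$ is *null*, *asymmetric* or *mutual* according as $A_{ij}+A_{ji}$ is 0, 1 or 2. Two matrices are *compatible* if they have the same row and column marginals and the same value of $M$.

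A *tetrad swap* inverts a submatrix $[1,0;0,1]$ or $[0,1;1,0]$ that avoids the diagonal. A *symmetric hexad swap* reverses a directed triangle of asymmetric dyads. We call these *elementary moves*. Each preserves the marginals and changes $M$ by at most 2.

*Definition 1*

Fix the marginals and a feasible value $m_0$. The *width* is the least $w$ such that any two matrices with these marginals and $M=m_0$ are joined by elementary moves through matrices satisfying $|M-m_0|\le w$.

The next lemma is known (Rao *et al.*, 1996; Erdős *et al.*, 2013). We recall the proof because we use it again.

*Lemma 1*

Two matrices with the same marginals that differ in $t$ entries are joined by at most $t/2$ elementary moves.

*Proof*

The differing entries split into alternating cycles, each having $2\ell$ entries in $\ell$ rows and $\ell$ columns for some $\ell$. We show that such a cycle can be inverted in at most $\ell-1$ moves. This is clear for $\ell=2$. Call the other $\ell(\ell-2)$ entries in these rows and columns chords. An off-diagonal chord splits the cycle into two shorter ones. One is alternating, and the other becomes so once the first is inverted, so induction applies. If $\ell\ge3$ and all chords are diagonal, then $\ell=3$ and the cycle is a symmetric hexad. □

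## 3 Previous work

The chain of McDonald *et al.* (2007) gives a matrix the weight $\exp(-\beta|M-m_0|)$. The width says where this chain can be truncated without separating compatible matrices. Roberts (2000) and McDonald *et al.* also considered compound swaps that preserve $M$. Tao (2016) showed that these do not always connect the compatible matrices, and that arbitrary double tetrad swaps do not either. Petrović *et al.* (2010) and Gross *et al.* (2017) study algebraic constructions of moves for models with reciprocation.

The closest structural work is by Jiang *et al.* (2015). They prove that maximizing $M$ is NP-hard in general, and that for balanced marginals a maximizer has either zero or three asymmetric dyads. The operations we call descents are their 3-path rewirings. Sjöstrand (2019) removes multiple edges from a multigraph by swaps that reduce the distance to a target, and Lemma 4 uses a similar idea. Lemma 6 adapts the Havel–Hakimi argument (Hakimi, 1962). We know of no earlier bound on the width that is independent of $N$ for all balanced marginals.

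## 4 Balanced marginals

Throughout this section node $i$ has in-degree and out-degree $d_i$. The plan is to forget the directions of the asymmetric dyads, and then to remove the asymmetric dyads at one node at a time.

### 4.1 Preliminaries

*Definition 2*

The *pattern* of $A$ is the symmetric array $Y_{ij}=A_{ij}+A_{ji}-1$, $i\ne j$. Its *graph* $H=H(Y)$ has the asymmetric dyads, which are the zeros of $Y$, as edges. Put $s=\sum_i d_i-2m_0$. The *height* of $A$ or $Y$ is $(|H|-s)/2=m_0-M(A)$, where $|H|$ counts edges.

Row $i$ of $Y$ has sum $2d_i-N+1$. The graph $H$ is even (all its degrees are even), and $A$ gives it an Eulerian orientation. Conversely, a symmetric $\{-1,0,1\}$ array with these row sums has an even graph, and each Eulerian orientation gives a matrix with the required marginals. We assume only that $s\ge0$, $s\ne1$ and $s\equiv\sum d_i \pmod 2$, which holds whenever $m_0$ is feasible. Negating $Y$ corresponds to complementing $A$, and we use this symmetry freely.

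A *swap* of a pattern adds $+1,-1,+1,-1$ around a 4-cycle of dyads, keeping all entries in $\{-1,0,1\}$. It exchanges the edges and non-edges of $H$ on this 4-cycle.

| Edges of $H$ on the 4-cycle | Name | Change in height |
|---|---|---|
| 0 | square addition | $+2$ |
| 1 | expansion | $+1$ |
| 2, adjacent | reroute | $0$ |
| 2, opposite | switch | $0$ |
| 3 | contraction | $-1$ |
| 4 | square removal | $-2$ |

We call swaps *ascents*, *neutral* or *descents* according to the sign of the change. Every path of three edges in $H$ admits a descent. A reroute replaces the path $a,b,c$ by $a,d,c$, and requires $Y_{ad}=-Y_{cd}\neq 0$. A switch replaces two edges by two non-edges of equal value.

A swap *lifts* to a tetrad swap exactly when the edges of $H$ on its 4-cycle are directed the same way around it. So ascents lift in every Eulerian orientation. Descents and reroutes lift in some orientation, because any trail in an even graph is directed in some Eulerian orientation.

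Now consider a switch on the 4-cycle $u,v,w,x$ with edges $uv$ and $wx$, and put $H_0=H-uv-wx$. It lifts in some orientation if $H_0$ splits into cycles and two trails from $\{v,x\}$ to $\{u,w\}$. If all four nodes lie in one component of $H_0$, this component is covered by two trails, which can be re-paired at a common node if necessary. Hence a switch can fail to lift only if $u,w$ lie in one component of $H_0$ and $v,x$ in another. We call such a switch *twisted*.

*Definition 3*

A *step* is a sequence of at most four elementary moves that starts and ends at heights in $\{0,1,2\}$ and visits only heights in $[-2,2]$. Matrices joined by a sequence of steps are *equivalent*.

### 4.2 Changing the orientation

*Lemma 2*

Two matrices with the same pattern, of height $h\in\{0,1,2\}$, are equivalent. If $h=0$, all the steps can be chosen to start and end at height 0.

*Proof*

The matrices differ by reversing edge-disjoint directed cycles of $H$. It suffices to reverse one cycle $C=c_0c_1\cdots c_{L-1}$, and we use induction on $L$. If $C$ has a chord in $H$, we reverse two shorter cycles through the chord in turn. So assume that $C$ is induced.

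Suppose a tetrad swap, whose asymmetric dyads lie on $C$, replaces $C$ by one or two directed cycles. We may reverse these and then undo the transposed swap. The net effect is to reverse $C$.

If $L=3$, use a hexad swap. If $L=4$, remove the square and add it back reversed. If $L=5$, contract $C$ to a triangle, which gives a step of three moves. If $L=6$ and $h\ge1$, contract $C$ to a square.

Let $L=6$ and $h=0$. The twelve entries to be inverted form two alternating cycles, one in the rows $c_0,c_2,c_4$ and one in the rows $c_1,c_3,c_5$. Invert each by two tetrad swaps as in Lemma 1, using the chords $(c_0,c_3)$ and $(c_1,c_4)$ respectively, and alternate between the cycles. The first swap is a contraction and the last is an expansion. After two swaps, $H$ has changed along two 4-cycles that share one or two edges of $C$, so the height is $-1$ or 0. The four moves therefore form a step.

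For $L\ge7$ we find a neutral swap that splits $C$. Write $g(i,\ell)=Y(c_i,c_{i+\ell})=\pm1$ for $2\le \ell\le L-2$. If some $g(i,\ell)\ne g(i,\ell+2)$, reroute $c_{i+\ell},c_{i+\ell+1},c_{i+\ell+2}$ through $c_i$. Otherwise the symmetry $g(i,\ell)=g(i+\ell,L-\ell)$ gives
$$g(i,\ell)=g(i,\ell+2)=g(i+2,\ell)\qquad(2\le\ell\le L-4).$$
Take $\ell=2$ if $L$ is odd and $\ell=3$ if $L$ is even. In the even case we also have $g(i,3)=g(i,L-3)=g(i-3,3)$. In both cases $g(i,\ell)$ is independent of $i$, so $g(0,\ell+2)=g(1,\ell)$. We may therefore switch $c_0\to c_1$ and $c_{\ell+1}\to c_{\ell+2}$ to $c_0\to c_{\ell+2}$ and $c_{\ell+1}\to c_1$. □

We can now speak of equivalent patterns. Among heights 0, 1 and 2, every swap that is not twisted joins equivalent patterns. Also, two patterns of these heights are equivalent if both arise by an ascent from the same pattern. We call such a pair a *valley*.

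*Lemma 3*

Two patterns of height 0 or 1 that differ by a twisted switch are equivalent.

*Proof*

We may assume that $uv,wx$ are edges and $ux,vw$ are null in $Y$, with the roles reversed in $Y'$. By symmetry, assume that the distance $l$ from $v$ to $x$ in $H_0$ is at most the distance from $u$ to $w$. Let $Q=q_0\cdots q_l$ be a shortest path in $H_0$ from $v$ to $x$. Orient $H(Y)$ so that $u,q_0,\dots,q_l,w$ is a directed path. Replacing it by $u,q_l,\dots,q_0,w$ gives a matrix with pattern $Y'$. We use induction on $l$.

If $l=1$, this change inverts an alternating cycle of six entries, which takes two tetrad swaps through the chord $(u,w)$. The first changes the height by an amount between $-2$ and 1, and by $-2$ only if $uw$ is an edge. If $l=2$, the change consists of two disjoint tetrads, and the first is a contraction. If $l=3$ or 4, contract $q_0q_1q_2q_3$, apply the case $l-2$, and undo the transposed contraction. Here $uw$ is not an edge, so the four moves form a step.

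Let $l\ge5$. All dyads from $u$ or $w$ to an interior node of $Q$ are nonzero, as are all chords of $Q$. We make four reductions.

(i) Suppose $Y_{uq}\ne Y_{wq}$ for an interior node $q$, say $Y_{uq}=1$. The expansion of $Y$ on $u,q,w,x$ equals the expansion of $Y'$ on $u,q,w,v$, and we are done. So we may write $\gamma_i=Y(u,q_i)=Y(w,q_i)$ for $0<i<l$. Put $\gamma_0=\gamma_l=-1$.

(ii) Suppose $\gamma_i=1$ for some $i\equiv l\pmod 2$, and take the largest such $i$. Put $p=q_i$ and $r=q_{i+2}$. Reroute $p,q_{i+1},r$ through $u$ in $Y$, and through $w$ in $Y'$. In the first result, also reroute $v,u,p$ through $w$. The two patterns are now equal if $r=x$. Otherwise they differ by the switch from $ur,wx$ to $ux,wr$, and induction applies because $r$ is closer to $x$. So assume that $\gamma_i=-1$ for all $i\equiv l$ and, by the symmetry that reverses $Q$, for all even $i$.

(iii) Suppose $Y(q_{i-1},q_j)\ne Y(q_{i+1},q_j)$ with $|i-j|\ge3$. The same reroute through $q_j$ in both patterns shortens $Q$, and induction applies. So assume that, for $j-i\ge2$, the value $Y(q_i,q_j)$ depends only on the parities of $i$ and $j$.

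(iv) Take $j\in\{3,4\}$ with $j\equiv l\pmod 2$, so that $\gamma_j=\gamma_{l-j}=-1$. If $Y(q_1,q_j)=1$, reroute $u,q_0,q_1$ through $q_j$ in $Y$. If instead $Y(q_0,q_{j-1})=-1$, switch $uq_0,q_{j-1}q_j$ to $uq_j,q_0q_{j-1}$, which lifts in our orientation. In either case do the same in $Y'$ with $w$ in place of $u$. The results differ by the switch from $uq_j,wx$ to $ux,wq_j$, and induction applies.

It remains to consider $Y(q_1,q_j)=-1$ and, applying the last argument at the other end of $Q$, $Y(q_{l-j+1},q_l)=1$. But $(1,j)$ and $(l-j+1,l)$ have the same parities, contrary to (iii). □

### 4.3 Climbing, descending and sorting

A *top* pattern is one with the greatest number of zeros for its row sums. The next lemma does not require $H$ to be even.

*Lemma 4*

Among symmetric $\{-1,0,1\}$ arrays with given row sums, every $Y$ can be taken to every top array $T$ by ascents and neutral swaps.

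*Proof*

Let $\|Y\|=\sum_{i<j}|Y_{ij}|$, the number of nonzero dyads. We use induction on $\|Y\|$ and then on $\|T-Y\|$. The array $D=T-Y$ has zero row sums. So if $D\ne0$, there is a closed walk along which $D$ is alternately positive and negative. Take a shortest one.

Call three consecutive dyads $ab,bc,cd$ of the walk a *proper segment* if $a\ne d$. Its four nodes are then distinct. Two consecutive segments cannot both be improper, since one dyad would then have both signs. Hence successive proper segments overlap, and they cover the walk.

Take a proper segment, with signs $+,-,+$ up to negation. Then $D_{ad}\le0$ by minimality. Let $\sigma$ add 1 on $ab,cd$ and subtract 1 on $bc,da$. Replacing $Y$ by $Y+\sigma$, or $T$ by $T-\sigma$, reduces $\|T-Y\|$. So we are done if either replacement is valid and does not increase the norm of the array replaced.

On each dyad where $\sigma$ has the sign of $D$, both replacements are valid and their two changes in norm have sum at most 0. There are four cases for $ad$.

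- If $D_{ad}<0$, one of the replacements works.
- If $Y_{ad}=T_{ad}=0$, the two total changes are even and have sum at most 2, so again one works.
- If $Y_{ad}=T_{ad}=1$, then $Y+\sigma$ works unless $Y$ vanishes on the segment.
- If $Y_{ad}=T_{ad}=-1$, then $T-\sigma$ works unless $T$ vanishes on the segment.

If every proper segment fails, one of $Y,T$ vanishes on the whole walk. The other then has a closed walk with entries alternately $-1$ and $1$. Take a shortest such walk and a proper segment of it, with entries $-1,1,-1$ up to negation. The entry at $ad$ is not $-1$, so $\sigma$ is an ascent. This is impossible for $T$, and for $Y$ it allows induction. □

Call a pattern *rigid* if it has no contraction. A *triangle component* is a component of $H$ equal to $K_3$.

*Lemma 5*

(a) If $z$ is neither isolated in $H$ nor in a triangle component, some descent lowers its degree in $H$. No descent raises any degree.

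(b) Two triangle components can be joined into a hexagon by an untwisted switch, after which a contraction is available.

(c) A pattern is rigid exactly when every component of $H$ is complete or complete bipartite.

*Proof*

(a) Since $H$ is even, such a node is interior to a path of three edges.

(b) For triangles $a_0a_1a_2$ and $b_0b_1b_2$, two of the dyads $a_ib_i$ have the same value. Switch onto these two.

(c) Rigidity means that the ends of every path of three edges are adjacent. A bipartite component then has no two nodes at distance 3, so it is complete bipartite. In any other component a shortest odd cycle is a triangle. A node adjacent to one node of a clique of size at least three is adjacent to all of them, so this component is complete. The converse is clear. □

In particular, a pattern of height 2 is equivalent to one of height 0 or 1 in which no degree of $H$ is larger.

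Fix a node $z$, and order the other nodes by nonincreasing $d_i$. A pattern is *sorted* if row $z$ is nonincreasing in this order. Let $\mathcal S_k$ be the set of sorted patterns in which $z$ has degree $2k$ in $H$. These all have the same row $z$, so Lemma 4 applies within $\mathcal S_k$.

*Lemma 6*

Suppose $z$ has degree $2k$ in $H(Y)$.

(a) The pattern $Y$ can be taken into $\mathcal S_k$ by changes that each affect at most six dyads and preserve the height and $k$.

(b) If $Y$ has height 0 or 1, it is equivalent to a member of $\mathcal S_k$ of height 0 or 1.

*Proof*

Suppose $y$ precedes $y'$ and $Y_{zy}<Y_{zy'}$. Put $\delta_t=Y_{yt}-Y_{y't}$ for $t\ne y,y'$. Then $\delta_z<0$, while $\sum_t\delta_t=2(d_y-d_{y'})$ is even and nonnegative. So $z$ belongs to a set of columns whose values of $\delta$ are
$$\{-1,1\},\quad\{-1,-1,2\},\quad\{-2,1,1\}\quad\text{or}\quad\{-2,2\}.$$
Exchange the entries of rows $y,y'$ in these columns, keeping the array symmetric. This preserves the row sums, the height and $k$, and reduces the number of inversions in row $z$. This proves (a).

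The first type of exchange is a neutral swap. The next two are an expansion followed by a contraction. The last is a square addition followed by a square removal. So for (b), only the last type at height 1 needs attention.

If $k\ge1$, an unsorted row $z$ has an inversion involving a zero. Then $\delta_z=-1$, and we can avoid the last type. If $k=0$, use Lemma 5 to pass to height 0 if possible. Otherwise $H$ is rigid with at most one triangle component. It is neither empty nor a single triangle, so it contains a square. Remove this square, make the two swaps of the exchange, and restore the square. The heights are $1,-1,1,-1,1$, giving two valleys. □

### 4.4 The width

*Lemma 7*

All patterns of heights 0, 1 and 2 are equivalent.

*Proof*

We use induction on $N$. For $N\le3$ the row sums determine the pattern. Otherwise fix $z$. For an equivalence class, let $2k$ be the least degree of $z$ in the graph of any member. By Lemmas 5 and 6, the class contains a member of $\mathcal S_k$ of height 0 or 1.

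*Claim.* Suppose $k\ge1$ and $\mathcal S_k$ contains a pattern of height at least 2. Then $k=1$, $s$ is odd and $\mathcal S_0$ is empty. Moreover, all members of $\mathcal S_1$ have the same triangle component at $z$ and agree on its three rows.

By Lemmas 3 and 4, the class contains some $Y\in\mathcal S_k$ of height 0 or 1 with an ascent $\sigma$, avoiding $z$, to height 2 or 3.

If $Y+\sigma$ has height 2, then Lemma 5(a) and the minimality of $k$ put $z$ in a triangle component of $Y+\sigma$. This is also a component of $Y$, since no descent can affect it.

If $Y+\sigma$ has height 3, then $Y$ has height 1 and $\sigma$ is a square addition. A contraction of $Y$ lowering the degree of $z$ would contradict minimality. So would a square removal $\tau$, because $Y$ and $Y+\tau+\sigma$ would form a valley.

In both cases, therefore, $Y$ has a triangle component $\{z,y,y'\}$, and $k=1$. If $Y_{yt}\ne Y_{y't}$ for an outside node $t$, rerouting $y,z,y'$ through $t$ isolates $z$. So the outside nodes split into a set $P$ that is mutual to both $y,y'$ and a set $R$ that is null to both.

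Suppose $p,p'\in P$ and $Y_{pp'}\le0$. Add 1 on $yy',pp'$ and subtract 1 on $yp,y'p'$. Then contract the path $p,y,z,y'$, which isolates $z$. If $Y_{pp'}=-1$, the first swap is an expansion and we remain in the class. If $Y_{pp'}=0$, it is an untwisted switch, and we remain in the class provided $Y$ has height 1. If $Y_{pp'}=0$ and $Y$ has height 0, then $\sigma$ is a square addition away from the triangle, and we make the two swaps in $Y+\sigma$ instead. Each case contradicts minimality.

Thus $Y=1$ within $P$, and similarly $Y=-1$ within $R$. The rest of $H$ is bipartite and even, so it has an even number of edges and $s$ is odd.

Delete column $z$, and subtract the row sums over $R$ from those over $P$. The result is constant on $\mathcal S_1$. Dyads between $P$ and $R$ cancel, and in $Y$ every other term takes its maximum value. Hence all members of $\mathcal S_1$ agree with $Y$ between $\{y,y'\}$ and $P\cup R$. By the row sums they also agree at $yy'$.

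Finally, suppose $\mathcal S_0$ has a member. Its row $z$ has $1$ at $y$ and $-1$ at $y'$, say, and otherwise agrees with $Y$. Since $d_y=d_{y'}$, its entry at $yt$ is smaller than its entry at $y't$ for some $t$. Add 1 on $yt,y'z$ and subtract 1 on $y't,yz$. We obtain a member of $\mathcal S_1$ whose entries at $yt,y't$ are unequal or both zero, which is impossible. This proves the Claim.

Now take two classes, with values $k\ge k'$. If $k=0$, delete $z$ and use induction. If the Claim applies to the first class, then $k'=k=1$. Delete the triangle and use induction with $s-3$, which is even and nonnegative. In both cases the remaining graph is even, so the remaining marginals are balanced.

Otherwise every member of $\mathcal S_k$ has height at most 1. By Lemmas 3 and 4, all members of nonnegative height lie in the first class. So the classes coincide if $k'=k$.

Suppose $k'<k$. Apply Lemma 4 to the set of all patterns. This joins the two classes, through a top pattern, by swaps at nonnegative heights. One of these swaps takes a pattern $W$, in which $z$ has degree $2k$, to a pattern $W'$, in which it has degree $2k-2$. It removes two edges, so it is not an ascent. By Lemma 6, $W$ has height at most 1 and lies in the first class. Hence so does $W'$, contradicting the minimality of $k$. □

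*Theorem 1*

For balanced marginals and any feasible $m_0$, the width is at most 2. For every $N\ge4$ it equals 2 in some such case.

*Proof*

The bound follows from Lemmas 2 and 7. For equality, take two different perfect matchings on four nodes, with both dyads mutual, and add isolated nodes. Every elementary move from a symmetric matrix lowers $M$ by 2. □

### 4.5 Moves that preserve the number of mutual dyads

Call two matrices, or two patterns, *close* if they differ in $O(1)$ entries. All implied constants are absolute. The following lemma is proved in the Appendix.

*Lemma 8*

If $m_0$ is feasible and $s\ne5$, every pattern of height 1 or 2 is close to a pattern of height 0.

*Theorem 2*

There is an absolute constant $K$ with the following property. Any two compatible matrices with balanced marginals are joined by a sequence of compatible matrices in which consecutive terms differ in at most $K$ entries.

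*Proof*

First let $s=5$, so that each graph $H$ is a pentagon. If $N\le10$, the matrices are close. Otherwise some node $z$ is isolated in both graphs. Sort both patterns by Lemma 6(a), delete $z$, and use induction on $N$. Orientations cost only $O(1)$ entries at each stage, since $H$ has five edges.

Now let $s\ne5$. By Lemma 7, the matrices are joined by steps through $A_0,\dots,A_r$. We assign to each $A_i$ a matrix $Z_i$ of height 0, with $Z_0=A_0$ and $Z_r=A_r$. If $A_i$ can be brought to height 0 by at most two contractions along directed paths, let $Z_i$ be the result.

Otherwise $A_i$ is close to a matrix of height 1 or 2, with pattern $Y$, in which every directed path of three edges of $H$ has adjacent ends. Each component of $H(Y)$ then has diameter at most 2. To see this, take a shortest directed path $v_0\cdots v_j$. We have $v_{i+3}\to v_i$ throughout. For odd $i\ge3$, the path $v_{i+2},v_{i-1},v_i,v_0$ shows that $v_i\to v_0$ implies $v_{i+2}\to v_0$. So $v_0$ is adjacent to $v_j$ or $v_{j-1}$. By Lemma 8, choose $Z_i$ to have a pattern close to $Y$.

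If $Z_i$ and $Z_{i+1}$ are both of the first kind, they are close. Otherwise both their patterns are close to such a $Y$. The intersection $G$ of their graphs then differs from $H(Y)$ only within a set $X$ of $O(1)$ nodes. A component of $G$ that misses $X$ has diameter at most 2. In every other component, each node is within distance 2 of $X$. So all components of $G$ have diameter $O(1)$.

The graph $G$ has $O(1)$ nodes of odd degree. Pairing them along short paths gives a set $F$ of $O(1)$ edges such that $G-F$ is even. Give $G-F$ the same Eulerian orientation in both patterns, and orient the two small even remainders in any Eulerian way. The resulting matrices are close. Lemma 2 joins them to $Z_i$ and $Z_{i+1}$ by steps between matrices of height 0. □

*Remark 1*

The example in Figure 4 of Tao (2016) shows that $K\ge12$. Its marginals fix every entry outside four $3\times3$ permutation matrices, which form two transposed pairs. Each pair contributes 0, 1 or 3 mutual dyads, and the required total is 3. To pass from $3+0$ to $0+3$, a move must invert at least six entries in each pair. We have not optimized $K$.

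## 5 General marginals

*Theorem 3*

(a) For any marginals on $N$ nodes and any feasible $m_0$, the width is at most $10N+5$.

(b) There is $c>0$ such that, for all large $N$, some compatible matrices $A,B$ have the following property. Any sequence from $A$ to $B$ that preserves the marginals, and inverts at most $cN$ entries at a time, contains a matrix with $M\ge m_0+cN$.

*Proof of (a)*

Let $A,B$ be compatible and put $r=2N+1$. Let $D$ be the set of $n$ dyads on which they differ. If $n\le r$, use Lemma 1. Otherwise, for $e\in D$, let $v_e\in\mathbb Z^r$ be the change in the marginals and in $M$ when dyad $e$ of $A$ is replaced by that of $B$. Then $\sum_e v_e=0$.

We use the construction of Grinberg & Sevast'yanov (1980). It gives sets $D=D_n\supset\dots\supset D_r$ with $|D_j|=j$, each carrying weights $\lambda\in[0,1]^{D_j}$ such that
$$\sum_{e\in D_j}\lambda_ev_e=0,\qquad \sum_{e\in D_j}\lambda_e=j-r.$$
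For $j=n$, take constant weights. Given $D_j$ with $j>r$, replace $j-r$ by $j-1-r$. The resulting polytope is nonempty by scaling. A vertex has at most $r+1$ fractional coordinates, so it has a zero coordinate, which we delete.

Let $F_j$ agree with $B$ on $D_j$ and with $A$ elsewhere. Since $\sum(1-\lambda_e)=r$, we have $|M(F_j)-m_0|\le r$. Moving each dyad of $A$ a fraction $\lambda_e$ towards $B$ gives a fractional matrix with the correct marginals, within $\ell_1$ distance $2r$ of $F_j$.

By total unimodularity, this matrix is a convex combination of binary matrices with the same marginals and zero diagonal. Distance to $F_j$ is affine on the unit cube, so one of them, $A_j$, differs from $F_j$ in at most $2r$ entries. We may take $A_r=A$ and $A_n=B$.

Now $|M(A_j)-m_0|\le3r$, and Lemma 1 joins $A_j$ to $A_{j+1}$ by at most $2r+1$ moves. Each intermediate matrix is within $r$ moves of one end, so it satisfies $|M-m_0|\le5r$. □

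*Proof of (b)*

We use a staircase of fixed entries, as in Tao's example and the composition of Tyshkevich (2000).

Bipartite expanders exist in the following form (see Hoory *et al.*, 2006). There are constants $\Delta$ and $\varepsilon>0$ such that, for all large $q$, some simple bipartite graph $F$ has sides $L,R$ of size $q$, has all degrees in $[2,\Delta]$, and satisfies $|\Gamma(U)|\ge(1+\varepsilon)|U|$ whenever $U\subseteq L$ and $|U|\le q/2$. Here $\Gamma(U)$ is the neighbourhood of $U$.

Number the vertices of $F$ from 1 to $2q$. Our nodes are the ordered pairs $(a,b)$ of adjacent vertices. For distinct nodes, set the entry from $(a,b)$ to $(a',b')$ equal to 1 if $a<b'$ and to 0 if $a>b'$. The entries with $a=b'$ form a square block for each $a$, and this block avoids the diagonal. Fill it using a permutation $\pi_a$ of the neighbours of $a$, with an arc from $(a,b)$ to $(\pi_a(b),a)$.

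The sum of $b'-a$ over all arcs is determined by the marginals, and these matrices maximize it term by term. So every matrix with the same marginals has this form. Examining the reverse of each arc in a block gives
$$M=M_0+\sum_a\#\{b:\pi_a(b)<b\}+\#\{ab\in F:\pi_a(b)=b,\ \pi_b(a)=a\},$$
where $M_0$ is constant.

Every permutation other than the identity contributes at least 1 to the sum. The increasing cyclic shift contributes exactly 1 and has no fixed point. Let $A$ use identities on $L$ and shifts on $R$, and let $B$ do the opposite. Both have $M=m_0=M_0+q$.

For any matrix with these marginals, let $I$ be the set of $a$ for which $\pi_a$ is the identity. Let $e(I)$ count the edges of $F$ inside $I$, and put $U=I\cap L$. Then
$$M\ \ge\ M_0+2q-|I|+e(I)\ \ge\ m_0+|\Gamma(U)|-|U|.$$
Inverting at most $q$ entries changes at most $q/4$ permutations. So a sequence of such changes from $A$ to $B$ contains a matrix with $q/4\le|U|\le q/2$, and there $M\ge m_0+\varepsilon q/4$. Finally, take $q=\lfloor N/(2\Delta)\rfloor$ and add isolated nodes. □

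## 6 Conclusion

The distance that a swap chain must travel from the observed number of mutual dyads is at most 2 for balanced marginals, and has order $N$ in the worst general case. For balanced marginals, the chain of McDonald *et al.* can therefore reject every matrix with $|M-m_0|>2$ and still reach all compatible matrices. Alternatively, one can keep $M$ exact and use moves of bounded size. For general marginals, neither approach works with any fixed bound.

Several questions remain open. We do not know whether $K=12$ suffices, which would make Tao's example the worst possible. We do not know how the width grows when in-degrees and out-degrees differ only slightly. It is also open whether the truncated chain mixes rapidly for all balanced marginals.

## References

Erdős, P. L., Király, Z., & Miklós, I. (2013). On the swap-distances of different realizations of a graphical degree sequence. *Combinatorics, Probability and Computing*, **22**(3), 366–383.

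Grinberg, V. S., & Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications*, **14**, 125–126.

Gross, E., Petrović, S., & Stasi, D. (2017). Goodness of fit for log-linear network models: dynamic Markov bases using hypergraphs. *Annals of the Institute of Statistical Mathematics*, **69**, 673–704.

Hakimi, S. L. (1962). On realizability of a set of integers as degrees of the vertices of a linear graph. I. *Journal of the Society for Industrial and Applied Mathematics*, **10**(3), 496–506.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, **43**(4), 439–561.

Jiang, B., Zhang, Z.-L., & Towsley, D. (2015). Reciprocity in social networks with capacity constraints. arXiv:1412.4299.

McDonald, J., Smith, P., & Forster, J. (2007). Markov chain Monte Carlo exact inference for social networks. *Social Networks*, **29**(1), 127–136.

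Petrović, S., Rinaldo, A., & Fienberg, S. E. (2010). Algebraic statistics for a directed random graph model with reciprocation. arXiv:0909.0073.

Rao, A., Jana, R., & Bandyopadhyay, S. (1996). A Markov chain Monte Carlo method for generating random 0-1 matrices with given marginals. *Sankhyā, Series A*, **58**(2), 225–242.

Roberts, J. (2000). Simple methods for simulating sociomatrices with given marginal totals. *Social Networks*, **22**(3), 273–283.

Sjöstrand, J. (2019). Making multigraphs simple by a sequence of double edge swaps. arXiv:1904.06999.

Tao, T. (2016). An improved MCMC algorithm for generating random graphs from constrained distributions. *Network Science*, **4**(1), 117–139.

Tyshkevich, R. (2000). Decomposition of graphical sequences and unigraphs. *Discrete Mathematics*, **220**, 201–238.

## A Proof of Lemma 8

In a rigid pattern, each nontrivial component is a triangle, a graph $K_{2,2b}$, or a *large* component, meaning $K_n$ with $n\ge5$ odd or $K_{2a,2b}$ with $a,b\ge2$. Call a pattern *stuck* if it is rigid and has at most one triangle component. Call it *stiff* if it is stuck and has no large component.

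By Lemma 5, a pattern that is not stuck can be lowered by exactly 1 in at most two swaps. A pattern of height 2 can likewise be lowered to height 0 or 1. So we need only consider a stuck pattern $J$ of height 1. A stuck graph cannot have 2, 5 or 6 edges, and $s\notin\{1,2,5\}$. Hence $s\ge6$.

*Reduction.* A pattern with at least ten edges can be lowered by exactly 2 in $O(1)$ swaps. If it has a square, remove it. If it has no square and is rigid, it has at least four triangle components, and we use Lemma 5(b) twice. Otherwise make a contraction. Every square of the result contains the new edge. A stuck graph with at least eight edges retains a square when any edge is deleted, so the result is not stuck and can be lowered again.

It therefore suffices to find a nonrigid pattern of nonnegative height within $O(1)$ swaps of $J$. From it we make one contraction if the height is odd, and then descend by twos. Suppose there is no such pattern.

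*Saturation.* Make square additions to $J$ for as long as possible, obtaining $\hat J$. These use disjoint sets of dyads, so any subfamily of them can be made. Suppose $\hat J$, or the result of one further swap, is nonrigid. That swap and a contraction of the result involve at most eight dyads. Keeping only the added squares that meet these dyads gives a nonrigid pattern within nine swaps of $J$. Its height is positive unless the further swap is a descent.

It follows that $\hat J$ is rigid and has only rigid neutral neighbours. It has no ascent, since an expansion always gives a nonrigid pattern. If $\hat J\ne J$, it also has no large component. Indeed, removing a square from a large component destroys rigidity, and keeping at least one added square makes the height positive.

*Every neutral swap of $\hat J$ is a relabelling.* We can name the 4-cycle $a,b,c,d$ so that the swap exchanges the entries of rows $b,d$ in columns $a,c$. Let $t$ be any other node. If $bt$ and $dt$ had opposite nonzero values, then $b,t,d$ together with one of $a,c$ would give an expansion.

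Suppose instead that $bt$ is an edge and $dt$ is not. Of the graphs before and after the swap, let $H$ be the one containing $ab$, and $H'$ the other. Both are rigid. If $a$ and $t$ have a common neighbour $b'\ne b$ in $H$, then $b'\ne d$, and $b,t,b',a$ can be contracted in $H'$. Otherwise $abt$ is a triangle component of $H$, and $c,b,t,a$ can be contracted in $H'$. Both cases are impossible.

So rows $b,d$ agree in all other columns, and the swap simply transposes $b$ and $d$. By Lemma 4, every top pattern is a relabelling of $\hat J$.

If $\hat J=J$, the top patterns have height 1 and are rigid. But by Lemma 4, some pattern of height 0 reaches the top by an expansion, which is a contradiction. So $\hat J\ne J$, and all top patterns are stiff.

*Every pattern is stiff.* We use downward induction on the height. Fix a height below the top, and suppose all higher patterns are stiff. Then no pattern of this height has an expansion.

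Suppose $W$ has this height and has a square addition $\sigma$, and let $\tau$ be a neutral swap of $W$. The two swaps share at most two dyads, and have the same sign on those they share. If they share none, $\sigma$ is a square addition for $W+\tau$. If they share one, $\sigma$ is an expansion for $W+\tau$, which is excluded. If they share two, $\sigma-\tau$ is a square addition for $W+\tau$.

Thus neutral swaps preserve the existence of a square addition. By Lemma 4, every pattern of this height has one. Its graph is therefore an even subgraph of a stiff graph, and so is stiff.

A stiff graph has $0$ or $3$ edges modulo 4. But there are patterns with $s$ edges and with $s+2$ edges, and these numbers cannot both have that form. This contradiction proves the lemma. □
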